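# The cost of unbiasedness in quadrature-based features

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature-based feature maps call for random rules that are exact on polynomials, are unbiased, and have nonnegative weights. We determine how many radii a rule for the $d$-dimensional Gaussian measure needs in order to have all three properties. In degree $2l+1$ the answer is
$$\frac l2+\frac{2\log^2 l-\log^2\min(d,l)}{6\pi^2}+O(\log l\,\log\log l),$$
uniformly in $d\ge3$. This is asymptotically half the number used by stochastic spherical-radial rules. On the line, an unbiased positive rule of the same degree as the $n$-point Gauss–Hermite rule needs $(1+o(1))\log^2n/(6\pi^2)$ additional nodes, and this many suffice.

## 1 Introduction

Random feature methods [3] start from a representation
$$k(\mathbf x,\mathbf y)=\mathbb E\,\phi(\mathbf w^\top\mathbf x)^\top\phi(\mathbf w^\top\mathbf y),\qquad \mathbf w\sim\mathcal N(0,\mathbf I_d).$$
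A quadrature rule with nodes $\mathbf w_i$ and weights $c_i$ turns it into a feature map with coordinates $\sqrt{c_i}\,\phi(\mathbf w_i^\top\mathbf x)$.

Munkhoeva, Kapushev, Burnaev and Oseledets [1] build such maps from the stochastic spherical-radial rules of Genz and Monahan [2]. They want three properties. Polynomial exactness makes the estimate accurate, unbiasedness makes independent copies average to the kernel, and nonnegative weights make the features real.

Their degree $(3,3)$ rule has the first two properties. They obtain the third by redrawing the radii until the weight at the origin is nonnegative. This loses unbiasedness, because the mean of the resulting rule has an atom at the origin.

We ask: **how many radii does it take to have all three properties?** In degree $2l+1$, the unbiased rules of [2] use $l+1$ radii, counting the origin. The positive but biased Gauss rule uses about $l/2$. Our contributions are the following.

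- We construct exact, unbiased, positive rules with $l/2+O(\log^2l)$ radii in every realization.
- We prove a lower bound that matches the construction, including the constant in front of $\log^2l$ and its dependence on $d$. It applies even to the expected number of radii.
- We deduce the worst-case number of nodes that a positive deterministic rule needs in order to integrate the polynomials and one further function.

## 2 Quadrature rules and random features

A *positive rule* is a finitely supported positive measure $Q$. It has *degree* $l$ for $\mu$ if $Q(f)=\mu(f)$ for all polynomials of degree at most $l$. A random rule is *unbiased* if $\mathbb EQ=\mu$ as measures. We call it *admissible of degree $l$* if it is unbiased and, almost surely, positive of degree $l$.

Let $\mu_d$ be the law of $X=\|\mathbf w\|^2/2$, with density proportional to $X^{d/2-1}e^{-X}$. Let $\mu_\infty$ be the normal law on the line. Write $N_d(l)$ for the least $N$ such that $\mu_d$ has an admissible rule of degree $l$ with at most $N$ nodes.

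**Proposition 2.1.** *The least number of distinct radii $\|\mathbf w_i\|$ that suffices for an admissible rule of degree $2l+1$ for $\mathcal N(0,\mathbf I_d)$ is $N_d(l)$.*

*Proof.* The image of such a rule under $\mathbf w\mapsto\|\mathbf w\|^2/2$ is admissible of degree $l$ for $\mu_d$.

Conversely, take the product of an admissible rule for $\mu_d$ with a positive spherical rule of degree $2l+1$, rotated by an independent Haar orthogonal matrix. The product is positive and unbiased. It is exact because the spherical mean of a polynomial of degree at most $2l+1$ is a polynomial of degree at most $l$ in $X$. ∎

With a $p$-point spherical rule, this gives a real feature map with at most $pN_d(l)$ frequencies. Its kernel estimate is positive semidefinite and unbiased.

## 3 Bounds on the number of radii

**Proposition 3.1.** *As $l\to\infty$, uniformly in $d\in\{3,4,\dots,\infty\}$,*
$$N_d(l)=\frac l2+\frac{2\log^2l-\log^2\min(d,l)}{6\pi^2}+O(\log l\,\log\log l).\tag{1}$$
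*The same formula gives the infimum of the expected number of nodes of an admissible rule.*

The proof is in the Appendix. The constant has the following origin. The Gauss nodes fill an interval $(a,b)$. Let $M$ be their density in the coordinate $\sigma=\log\frac{X-a}{b-X}$. Unbiasedness costs $(4\pi^2)^{-1}\log^+M$ further nodes per unit of $\sigma$.

The upper end of the interval contributes $\log^2l/(12\pi^2)$. For fixed $d$ the lower end is pressed against the origin and contributes three times as much. Once $d\ge l$, the two ends contribute equally.

The same count governs a deterministic problem.

**Proposition 3.2.** *Let $N'_d(l)$ be the least $N$ such that, for every bounded continuous $F$, some positive rule of degree $l$ for $\mu_d$ with at most $N$ nodes also integrates $F$ exactly. Then $N'_d(l)$ satisfies (1).*

*Proof.* An admissible rule of degree $2n-1$ has a realization with $Q(F)\le\mu_d(F)$ and one with $Q(F)\ge\mu_d(F)$. Each can be joined to the $n$-point Gauss rule by scaling to zero the off-diagonal entries that couple the first $n$ rows of its Jacobi matrix to the rest. This preserves positivity and degree, and it adds no nodes. The intermediate value theorem gives $N_d'(2n-1)\le N_d(2n-1)$.

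Now let $N<N_d(2n-1)$. The weak closure of the positive rules of degree $2n+1$ with at most $N$ nodes is compact. By uniform integrability, it consists of rules of degree $2n-1$ with at most $N$ nodes. Their mixtures form a compact convex set that does not contain $\mu_d$. A bounded continuous $F$ strictly separates $\mu_d$ from this set. Hence $N_d'(2n+1)\ge N_d(2n-1)$. ∎

## 4 Related work

Unbiased rules with polynomial exactness go back to Ermakov and Zolotukhin [4] and Haber [5]. The radial rules of [2] extend those of Siegel and O'Brien [6]. They spend one radius per moment condition and allow negative weights.

Positivity is possible with the same count: a measure is a mixture of measures that have at most $l+1$ atoms and the same moments up to degree $l$ [7]. Rajba and Wąsowicz [8] study this decomposition in quadrature terms. To our knowledge, the best published bounds were therefore $(l+1)/2\le N_d(l)\le l+1$.

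Belhadji, Zhu and Marzouk [9] use Gauss–Laguerre radii for Fourier features and accept the bias. Closest to our question, Teijeiro, Duque, Taylor and Pardo [10] optimize finite mixtures of exact positive rules on cubes. They study the number of nodes needed to make the bias small on a fixed histogram.

Several ingredients of our proof are borrowed. Randomized trapezoidal rules for Gaussian integrals appear in [11, 12], without polynomial exactness. Our additional nodes follow the tapered exponential clustering described in [13]. The weighted maximum principle is standard in potential theory [14], and Lemma C.2 is a Liouville–Green estimate [15]. Section C.2 follows the idea of Aleksandrov–Clark averaging [16]. The last step of the lower bound adapts Newman's argument for rational approximation of $|x|$ [17].

## 5 Conclusion

Exactness, unbiasedness and positivity are compatible at asymptotically the Gauss number of radii, and (1) gives the excess with its sharp constant. The result is asymptotic, and the rule is obtained from a fixed point theorem. We do not give a practical sampler or sharp counts in low degree.

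## References

1. M. Munkhoeva, Y. Kapushev, E. Burnaev, I. Oseledets. Quadrature-based features for kernel approximation. arXiv:1802.03832.
2. A. Genz, J. Monahan. Stochastic integration rules for infinite regions. *SIAM J. Sci. Comput.* 19, 1998.
3. A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
4. S. Ermakov, V. Zolotukhin. Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.* 5, 1960.
5. S. Haber. Stochastic quadrature formulas. *Math. Comp.* 23, 1969.
6. A. Siegel, F. O'Brien. Unbiased Monte Carlo integration methods with exactness for low order polynomials. *SIAM J. Sci. Stat. Comput.* 6, 1985.
7. G. Winkler. Extreme points of moment sets. *Math. Oper. Res.* 13, 1988.
8. T. Rajba, S. Wąsowicz. Extremal measures with prescribed moments. arXiv:1407.3620.
9. A. Belhadji, Q. J. Zhu, Y. Marzouk. On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231.
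10. T. Teijeiro, A. Duque, J. M. Taylor, D. Pardo. Machine learning-derived stochastic quadrature rules for high-order, multidimensional spaces with controlled spatial bias. arXiv:2612.29774.
11. T. Goda, Y. Kazashi, Y. Suzuki. Randomizing the trapezoidal rule gives the optimal RMSE rate in Gaussian Sobolev spaces. arXiv:2212.11476.
12. Y. Suzuki, N. Hyvönen, T. Karvonen. Möbius-transformed trapezoidal rule. arXiv:2407.13650.
13. L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147, 2021.
14. E. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
15. F. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.
16. A. Poltoratski, D. Sarason. Aleksandrov–Clark measures. *Contemp. Math.* 393, 2006.
17. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
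18. A. Nikiforov, V. Uvarov. *Special Functions of Mathematical Physics*. Birkhäuser, 1988.

# Appendix: Proof of Proposition 3.1

## A Normalization

All constants, including those implied by $O$ and $\asymp$, are absolute, and $n$ is sufficiently large. Put $\lambda=\log n$, $m=2n+1$, $\alpha=d/2-1$ and $d_n=\min(d,n)$. Define $\kappa\in[0,1)$, $\nu$ and $r$ by
$$\sqrt{1-\kappa^2}=\frac{\alpha}{m+\alpha},\qquad \nu=m\bigl(1+\sqrt{1-\kappa^2}\bigr),\qquad r=\frac{1-\kappa}{1+\kappa}\asymp\frac{d_n^2}{n^2}.$$
The substitution $X=(m+\alpha)(1+\kappa x)$ turns $\mu_d$ into a probability measure $\mu=w\,dx$ on $(-1/\kappa,\infty)$ with
$$-\frac{w'}{w}=\frac{\kappa m+\nu x}{1+\kappa x}.$$
For $d=\infty$ take $\kappa=0$, which gives a normal law.

Let $R(z)=\sqrt{z^2-1}$, cut along $[-1,1]$, with $R\sim z$ at infinity. Put
$$\Lambda(z)=\int_1^z\frac{\nu R(t)}{1+\kappa t}\,dt.$$
Then $\operatorname{Re}\Lambda=0$ on $[-1,1]$. The logarithmic derivative of $we^\Lambda$ is $(\nu(R-z)-\kappa m)/(1+\kappa z)$. It is regular at $-1/\kappa$ and equals $-m/z+O(z^{-2})$ at infinity. Hence
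$$we^\Lambda\text{ is analytic off }[-1,1]\text{ and has a zero of order }m\text{ at }\infty.\tag{2}$$

The map $z=\tanh(\sigma/2)$ takes the strip $\Sigma=\{0<\operatorname{Im}\sigma<2\pi\}$ conformally onto $\widehat{\mathbb C}\setminus[-1,1]$. Write $Y=e^\sigma$. For real $\sigma$ we have $d\Lambda/d\sigma=2\pi iM(\sigma)$, where
$$M(\sigma)=\frac{\nu(1-z^2)^{3/2}}{4\pi(1+\kappa z)}=\frac{2\nu}{\pi(1+\kappa)}\,\frac{Y^{3/2}}{(Y+1)^2(Y+r)},\qquad\int_{\mathbb R}M=\frac m2.$$
The point $\sigma+i\pi$ on the midline corresponds to $x=\coth(\sigma/2)$. There
$$\frac{d\Lambda}{d\sigma}=-\frac{4\nu}{1+\kappa}\frac{Y^{3/2}}{(Y-1)^2(Y-r)},\qquad \Bigl|\frac{d\Lambda}{d\sigma}\Bigr|=\frac{\nu|R|^3}{2|1+\kappa x|}\ge2\pi M(\sigma).\tag{3}$$

The function $\log M$ is concave and $\frac32$-Lipschitz, and
$$M(\sigma)\asymp\begin{cases}ne^{-3\sigma/2},&\sigma\ge0,\\ ne^{\sigma/2},&\log r\le\sigma\le0,\\ nr^{-1}e^{3\sigma/2},&\sigma\le\log r.\end{cases}\tag{4}$$
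In particular $M\le Cn$ and $M\le Cn^3e^{-3|\sigma|/2}$. Integrating the logarithms in (4) gives
$$J:=\frac1{4\pi^2}\int_{\mathbb R}\log^+M\,d\sigma=\frac{2\lambda^2-\log^2d_n}{6\pi^2}+O(\lambda).$$

Section B constructs an admissible rule of degree $2n-1$ with at most $n+J+O(\lambda\log\lambda)$ nodes. Section C shows that every admissible rule of degree $2n+1$ has at least $n+J-O(\lambda\log\lambda)$ nodes on average. Since both minima are monotone in the degree, this proves Proposition 3.1.

## B Upper bound

### B.1 Correcting a shifted trapezoidal rule

On $\mathbb T=\mathbb R/N\mathbb Z$, put $\chi(s)=(1+\operatorname{dist}(s,0))^{-1}$ and $\hat g(\xi)=\int_{\mathbb T}g(s)e^{2\pi i\xi s}ds$.

**Lemma B.1.** *Let $B\ge\log N$ be sufficiently large. Let $\omega$ be a $C^2$ probability density on $\mathbb T$ with $\omega\ge\chi/B$ and $\omega,|\omega'|,|\omega''|\le B\chi$. Let $\mathcal X$ be a finite-dimensional space of real continuous functions, each satisfying*
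$$\frac1N\sum_{\xi\in N^{-1}\mathbb Z,\ \xi\ge1}\xi^4|\hat g(\xi)|+\sum_{j=1}^\infty j^4\bigl(|\hat g(j)|+|\widehat{\omega g}(j)|\bigr)\le B^{-22}\int|g|\omega.\tag{5}$$
*Then some random positive rule with at most $N+1$ nodes is exact on $\mathcal X$ and unbiased for Lebesgue measure.*

*Proof.* Put $\epsilon=B^{-11}$. We use $\int\chi\le CB$ and $\chi*\chi\le CB\chi$, together with the same bounds for sums over a coset $U+\mathbb Z\subset\mathbb T$.

**Step 1: error kernels.** For $g\in\mathcal X$, let $p$ be the part of its Fourier series with $|\xi|<1$, and let
$$e_U(g)=\sum_{s\in U+\mathbb Z}(1-\epsilon\omega(s))g(s)-\int(1-\epsilon\omega)g.$$
By (5) and Poisson summation, both $g-p$ and $U\mapsto e_U(g)$ have $C^4$ norm at most $C\epsilon^2\|g\|_{L^1(\omega)}$. In particular $\|g\|_{L^1(\omega)}\le2\|p\|_{L^1(\omega)}$, so both are bounded linear functions of $p$.

Compose these two maps with $(1-\partial^2)^2$. By the Hahn–Banach theorem for operators into $L^\infty$, the compositions extend to $L^1(\omega)$ with the same norms. Bounded operators from $L^1$ to $L^\infty$ have bounded kernels. Convolving these with the Green function $\frac14(1+|s|)e^{-|s|}$ gives
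$$g(s)=p(s)+\int A_1(s,t)p(t)\,dt,\qquad e_U(g)=\int A_2(U,t)p(t)\,dt.$$
Here $A_2$ has period 1 in $U$. Both kernels, and their first three derivatives in the first variable, are bounded by $C\epsilon^2\omega(t)$.

**Step 2: exactness.** Let $\mathcal R$ be the set of continuous $\rho:\mathbb T\to[0,2]$ with $\int(\rho-1)\omega g=0$ for all $g\in\mathcal X$. Fix $\rho\in\mathcal R$ and $y\in\mathbb T$. For $v=(v_0,v_1)\in C^2(\mathbb T,\mathbb R^2)$ consider
$$Q=\sum_{s\in U+\mathbb Z}\bigl(1-\epsilon\omega(s)+v_0(s)\bigr)\delta_{s+v_1(s)}+\epsilon\rho(y)\delta_y.\tag{6}$$
Let $D_U$ be the sum in (6) minus its value at $v=0$. Put
$$\zeta=\epsilon\bigl(\rho(y)\delta_y-\rho\omega\,ds\bigr),\qquad a_U(t)=A_2(U,t)+(D_U+\zeta)\bigl(A_1(\cdot,t)\bigr),$$
and $\Xi_U=D_U+\zeta+a_U\,dt$. Then
$$Q(g)-\int g=e_U(g)+(D_U+\zeta)(g)=\Xi_U(p).$$

Define $K=(K_0,K_1)$ by
$$K_0(t)=\frac{\sin^2\pi t}{N^2\sin^2(\pi t/N)},\qquad K_1(t)=\frac{\sin^2(\pi t)\cot(\pi t/N)}{\pi N}.$$
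We have $|K^{(j)}|\le C\chi$ for $j\le4$, $K(0)=(1,0)$ and $K'(0)=(0,1)$. Both $K$ and $K'$ vanish at the other integers of $\mathbb T$. Trigonometric Hermite interpolation gives
$$p(t)=\sum_{s\in U+\mathbb Z}\bigl(p(s),p'(s)\bigr)\cdot K(t-s).$$
Indeed, the difference of the two sides has $N$ double zeros, so it is a multiple of $\sin^2\pi(t-U)$. It has no $\cos2\pi(t-U)$ term, so it vanishes.

Therefore (6) is exact for every $U$ if $\int K(t-s)\,d\Xi_s(t)=0$ for every $s$. This equation reads $v+v^\circ+\mathcal N(v)=0$, where $v^\circ(s)=\int K(t-s)\,d\zeta(t)$ and
$$\begin{aligned}\mathcal N(v)(s)={}&\sum_{j\bmod N}(v_0-\epsilon\omega)\bigl[K(j+v_1)-K(j)\bigr]\\&+\sum_{j\bmod N}\bigl[K(j+v_1)-K(j)-v_1K'(j)\bigr]+\int K(t-s)a_s(t)\,dt.\end{aligned}$$
In the sums, $v_0,v_1,\omega$ are evaluated at $s+j$.

Put $\chi_y=\chi+\chi(\cdot-y)$ and $\|v\|=\max_{j\le2}\sup|v^{(j)}|/\chi_y$. Then $\|v^\circ\|\le CB^2\epsilon$. On the ball $\|v\|\le B^3\epsilon$, each summand and its first two derivatives in $s$ are at most $CB^6\epsilon^2\chi(j)\chi_y(s+j)$. So the sums have norm at most $CB^7\epsilon^2$. Differentiating in $v$ shows in the same way that their Lipschitz constant is at most $CB^4\epsilon$. By Step 1, the integral term has norm at most $CB^2\epsilon^2$ and Lipschitz constant at most $CB^3\epsilon^2$.

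Thus $v\mapsto-v^\circ-\mathcal N(v)$ is a contraction of the ball. Its fixed point satisfies
$$\|v+v^\circ\|\le CB^7\epsilon^2.\tag{7}$$
It depends continuously on $(\rho,y)$, because the iterates converge uniformly. With this $v$, the rule (6) is positive and exact.

**Step 3: unbiasedness.** Draw $U$ uniformly from $[0,1]$, and independently draw $y$ with density $\omega$. Given $y$, the mean of the sum in (6) has density
$$\frac{1-\epsilon\omega+v_0}{1+v_1'}\circ(\mathrm{id}+v_1)^{-1}=1-\epsilon\omega+v_0-v_1'+O(B^6\epsilon^2\chi_y).$$
Now $\mathbb E\zeta=0$, so $\mathbb Ev^\circ=0$. Also $\mathbb E\chi_y\le CB^3\omega$. By (7), $\mathbb EQ$ has density
$$1-\epsilon\omega+\epsilon\rho\omega+\Gamma_\rho,\qquad|\Gamma_\rho|\le CB^{10}\epsilon^2\omega\le\epsilon\omega.$$
Exactness gives $\int\Gamma_\rho g=0$ for $g\in\mathcal X$. Hence $\rho\mapsto1-\Gamma_\rho/(\epsilon\omega)$ maps the nonempty closed convex set $\mathcal R$ into itself. The map is continuous, and its image is bounded in $C^1$. Schauder's theorem gives a fixed point, for which $\mathbb EQ$ has density 1. ∎

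### B.2 Weighted polynomials

Parametrize $(-1,1)$, $(1,\infty)$ and $(-1/\kappa,-1)$ by $\tau\in\mathbb R$ through
$$z_0=\tanh\frac\tau2,\qquad z_\pm=\coth\frac{\sigma_\pm}2,\qquad\sigma_+=\log(1+e^\tau),\quad\sigma_-=\log r-\sigma_+.$$
Put $\varphi_0(\tau)=\int_{-\infty}^\tau M$ and $\varphi_\pm=0$. For a real polynomial $f$ of degree at most $2n-1$ and $a\in\{0,+,-\}$, set
$$G_a=(fw)(z_a)\,|z_a'|,\qquad F_a=G_ae^{2\pi i\varphi_a},\qquad\|f\|=\int\frac{|G_0|}{1+M}\,d\tau.$$

**Lemma B.2.** *Each $F_a$ extends analytically, with exponential decay, to $0\le\operatorname{Im}\tau\le\frac14$, and*
$$\int\frac{|F_a(t+i/4)|}{1+\varphi_a'(t)}\,dt\le C\|f\|,\qquad|F_a(t+i/4)|+|G_0(t)|\le Cn^4e^{-|t|}\|f\|.$$
*The function $F_0$ extends in the same way to $\overline\Sigma$, and $|F_0(t+2\pi i)|=|G_0(t)|$.*

*Proof.* Up to a unimodular constant, $F_0=(fwe^\Lambda)(z_0)z_0'$. By (2), the first factor has at least a double zero at infinity, which cancels the pole of $z_0'$. This proves the last statement.

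Apply Cauchy's formula in $\Sigma$ with kernel $e^{-(\sigma-\tau)^2}/(\sigma-\tau)$. For $\frac14\le v\le2\pi-\frac14$ it gives
$$|F_0(t+iv)|\le CG^\sharp(t),\qquad G^\sharp=|G_0|*e^{-2|\cdot|}.$$
Since $\log M$ is $\frac32$-Lipschitz, $\int G^\sharp/(1+M)\le C\|f\|$.

Let $S=\max_{[-1,1]}|fw|$. By (2) and the maximum principle, $|fw|\le Se^{-\operatorname{Re}\Lambda}$. Since $1-\kappa\ge cn^{-2}$, we have $|\Lambda'|\le Cn^3$ within distance $cn^{-3}$ of $[-1,1]$. Cauchy's estimate then gives $|(fw)'|\le Cn^3S$ on $[-1,1]$. Therefore
$$S\le Cn^3\int_{-1}^1|fw|\le Cn^4\|f\|.$$
So $|G_0|$ and $G^\sharp$ are at most $Cn^4e^{-|t|}\|f\|$. This settles $a=0$.

For $a=\pm$ we have $|F_a|=|F_0(\sigma_a+i\pi)|\,|\sigma_a'|\,e^{-\operatorname{Re}\Lambda}$. By (3), with $Y=e^{\sigma_a}$, the derivative $-d\Lambda/d\tau$ is a positive multiple of
$$\frac{Y^{1/2}}{(Y-1)(Y-r)}\quad(a=+),\qquad\frac{Y^{3/2}}{(1-Y)^2}\quad(a=-).$$
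For $|\operatorname{Im}\tau|\le\frac14$, these have argument at most $7/8$ in absolute value. Their moduli are comparable to their values at $t=\operatorname{Re}\tau$. Integrating horizontally from $+\infty$ and using (3) gives $\operatorname{Re}\Lambda\ge cM(\sigma_a(t))$. Hence
$$|F_a(\tau)|\le CG^\sharp(\sigma_a(t))\,|\sigma_a'(t)|\,e^{-cM(\sigma_a(t))}.$$
Both bounds follow, since $|\sigma_a'(t)|\le\min(1,e^t)$ and $|\sigma_a(t)|\ge t$. ∎

### B.3 The change of variable

Let
$$\vartheta(\tau)=\frac1{1+n^{-1}\cosh(\tau/20)},\qquad\psi=\frac{\log^+M}{4\pi^2}*\frac{e^{-\tau^2}}{\sqrt\pi}.$$
On the three intervals introduce the variable $s=\Phi_a(\tau)$, where
$$\Phi_0'=M+\psi+L\vartheta,\qquad\Phi_\pm'=L\vartheta.$$
Here $L\in[A\log\lambda,A\log\lambda+1]$, and $A$ is a large constant. Choose $L$ so that the total length
$$N=\frac m2+J+3L\int\vartheta=n+J+O(\lambda\log\lambda)$$
is an integer. Lay the three ranges end to end around $\mathbb T$, starting with $\Phi_0(-\infty)=0$.

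Let $\mathcal X$ consist of the functions $g_f=G_a/\Phi_a'$. They are continuous and vanish at the three junctions. Let $\omega=Z^{-1}(1+\varphi_a')^{-1}$, where the normalizing constant satisfies $1\le Z\le C\lambda^2$. We check the hypotheses of Lemma B.1 with $B=\lambda^5$.

Write $t=\operatorname{Re}\tau$. The function $\log^+M$ is Lipschitz and vanishes for $|t|\ge3\lambda$. So for $|\operatorname{Im}\tau|\le2\pi$ we have $\psi(\tau)=(4\pi^2)^{-1}\log^+M(t)+O(\vartheta(t))$. Also $\operatorname{Re}\vartheta(\tau)\ge c\vartheta(t)$ there. Thus
$$\operatorname{Re}(\Phi_a-\varphi_a)'(\tau)\ge cL\vartheta(t)+\mathbf 1_{a=0}\frac{\log^+M(t)}{4\pi^2}.\tag{8}$$
For $|\operatorname{Im}\tau|\le\frac14$, the formula for $M$ gives $\operatorname{Re}M(\tau)\asymp|M(\tau)|\asymp M(t)$.

**The density $\omega$.** By (4), $\min(\varphi_0,m/2-\varphi_0)\asymp M$. Hence $1+\varphi_a'$ and $1/\chi$ agree within a factor $C\lambda^2$. Since $\Phi_a'$ has positive real part in a strip, $|\Phi_a''|\le C\Phi_a'$ on the real line. On the middle piece, the first two $s$-derivatives of $\omega$ are therefore at most
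$$C\omega\,\vartheta^{-2}\frac{M}{1+M}\le C\omega,$$
and they tend to zero at the junctions. On the outer pieces $\omega$ is constant. So $\omega$ meets the hypotheses.

**The Fourier bound.** The contribution of piece $a$ to $\hat g_f(\xi)$ is $\int G_ae^{2\pi i\xi\Phi_a}d\tau$. For $\xi\ge1$, moving the contour to $\operatorname{Im}\tau=\frac14$ bounds it by
$$\int|F_a(t+i/4)|\exp\bigl(-c(\xi-1)\varphi_a'-c\xi L\vartheta\bigr)\,dt.$$
For $\widehat{\omega g_f}$ the integrand gains a factor $C/(1+\varphi_a')$. Sum over the frequencies in (5), leaving out the contribution of $a=0$ to the term $\hat g_f(1)$ of the second sum. Using $\varphi_a'\le CN$ in the first sum, we obtain at most
$$C\sum_a\int\frac{|F_a(t+i/4)|}{1+\varphi_a'}\,\vartheta^{-5}e^{-cL\vartheta}\,dt.$$

The omitted term determines the constant in (1). For it, move the contour across all of $\Sigma$, to $\operatorname{Im}\tau=2\pi$. By (8) and Lemma B.2, it is at most
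$$\int|G_0|\,e^{-\log^+M-cL\vartheta}\,dt.$$

For $|t|\le20\lambda$ we have $\vartheta\ge\frac12$, and elsewhere $\vartheta^{-5}\le Ce^{|t|/4}$. By Lemma B.2, the left side of (5) is at most $C(e^{-cL}+n^{-10})\|f\|$. Since $\|f\|\le Z\int|g_f|\omega$, inequality (5) holds when $A$ is large enough.

Apply Lemma B.1. Replace each atom $c\,\delta_s$ by a node at the corresponding point $x(s)$ with weight $c\,g_1(s)$, and drop atoms at the junctions. Since $g_f=f(x)g_1$ and $g_1\,ds$ is the pullback of $\mu$, the result is admissible of degree $2n-1$. It has at most $N+1$ nodes. ∎

## C Lower bound

### C.1 A rational function attached to a rule

Let $p_j$ be the orthonormal polynomials of $\mu$, with $xp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}$. Put $\mathsf D=(1+\kappa z)\,d/dz$. We use the following classical facts about Laguerre and Hermite polynomials and their functions of the second kind [18], written in our normalization. First,
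$$\mathsf Dp_n=n\kappa p_n+\nu a_np_{n-1}.$$
Second, the functions
$$y=p_n\sqrt w,\qquad\tilde y(z)=\frac1{\sqrt{w(z)}}\int\frac{p_n\,d\mu}{z-x}$$
both solve $\mathsf D^2y=\frac{\nu^2}4R^2y$, and $y\mathsf D\tilde y-\tilde y\mathsf Dy=\nu$. Define
$$u=\frac2\nu\frac{\mathsf Dy}y=2a_n\frac{p_{n-1}}{p_n}-z-\frac\kappa\nu.$$
Its poles are the zeros of $p_n$, and its residues are positive.

Let $Q$ be either $\mu$ or a positive rule of degree $2n+1$ with $n+1+q$ nodes. Put
$$H_Q(z)=\int\frac{p_n^2\,dQ}{z-x},\qquad W_Q=u+\frac2{H_Q}.$$
The Jacobi matrices of $Q$ and $\mu$ share their leading block of size $n+1$, and $H_Q$ is the $(n,n)$ entry of the resolvent. The Schur complement formula gives
$$\frac1{H_Q}=z-b_n-a_n\frac{p_{n-1}}{p_n}-\int\frac{d\theta_Q}{z-x},$$
where $\theta_Q$ is a finite positive measure, with $q$ atoms if $Q$ is a rule. Hence
$$W_Q=z+\text{const}-2\int\frac{d\theta_Q}{z-x}.$$
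So $W_Q$ preserves the upper half-plane. For a rule, $W_Q/R$ is a rational function of degree at most $2q+4$ in the disc coordinate $z-R(z)$.

Finally, $W_\mu=\frac2\nu\mathsf D\tilde y/\tilde y$. Thus $u$ and $W_\mu$ both solve
$$\tfrac2\nu\mathsf DW+W^2=R^2.\tag{9}$$

Let $\mathcal E=\{\coth(\sigma/2):\sigma\ne0,\ M(\sigma)\ge\lambda^2\}$. This is the complement of an interval containing $[-1,1]$, and $|x|-1\ge n^{-C}$ on $\mathcal E$.

**Lemma C.1.** *On $\mathcal E$ we have $-\frac32\le u/R\le0$ and $|u'|\le|u|/(|x|-1)$. Moreover $\int_{\mathcal E}p_n^2\,d\mu\le e^{-c\lambda^2}$.*

*Proof.* On the part of the support outside $(-1,1)$ we have $\mathsf D^2(y^2)\ge0$, and $y$ tends to zero at both ends of the support. So $y^2$ decreases away from $[-1,1]$, all zeros of $p_n$ lie in $(-1,1)$, and $xu(x)\le0$ for $|x|\ge1$. Partial fractions show that $|u|$ is concave on each of these two rays, which gives the bound on $u'$.

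By (9),
$$|u|\le|R|+\frac{2|1+\kappa x|}{\nu(|x|-1)}.$$
The last term is $O(|R|/M)$ for $|x|\le2$, by (3), and $O(|R|/n)$ otherwise. This proves the first claim.

On the support outside $[-1,1]$, (9) also gives $|u|\ge|R|$, that is, $|(\log y^2)'|\ge|\Lambda'|$. Let $x_1$ be an endpoint of $\mathcal E$ inside the support. Let $x_0$ be the point on the same side with $|\sigma|$ larger by 1. Monotonicity and $\int y^2=1$ give $y(x_0)^2\le n^C$. By (3), $y(x_1)^2\le n^Ce^{-c\lambda^2}$. Beyond $x_1$ we have $|\Lambda'|\ge n^{-C}$, and integration finishes the proof. ∎

**Lemma C.2.** *There is a constant $C_0$ such that, for real $\sigma$ with $M=M(\sigma)\ge C_0$ and $x=\tanh(\sigma/2)$,*
$$W_\mu(x+i0)=R(x+i0)\bigl(1+O(1/M)\bigr).$$

*Proof.* In the upper half-plane put $\beta=(W_\mu-R)/(W_\mu+R)$ and $\gamma=z(1+\kappa z)/(2\nu R^3)$. Equation (9) becomes
$$(\beta+\gamma)'=-\Lambda'(\beta+\gamma)+\gamma'+\frac{R'}{2R}\beta^2.$$
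On the vertical ray above $x$, write $\varrho_0=1-|x|$ and $\varrho=\varrho_0+\operatorname{Im}z$. We have $M\asymp n\varrho_0^{3/2}/(1+\kappa x)$ and $1+\kappa x\ge\varrho_0$, so $|1+\kappa z|\le(1+\kappa x)\varrho/\varrho_0$. It follows that
$$|\gamma'|\le CM^{-1}\varrho_0^{1/2}\varrho^{-3/2},\qquad|R'/R|\le C/\varrho.$$

Both $\beta$ and $\gamma$ decay like $1/\varrho$ or faster at infinity. Also $\operatorname{Im}\Lambda'\ge0$, because $\arg R\ge\arg(1+\kappa z)$. So $|e^{-\Lambda}|$ decreases as we descend the ray. Variation of constants gives
$$|\beta(\varrho)|\le\frac CM\Bigl(\frac{\varrho_0}\varrho\Bigr)^{1/2}+C\int_\varrho^\infty|\beta(t)|^2\,\frac{dt}t.$$
The continuous function $S(\varrho)=\sup_{t\ge\varrho}|\beta(t)|(t/\varrho_0)^{1/2}$ tends to zero at infinity and satisfies $S\le C/M+CS^2$. For large $C_0$, continuity forces $S\le2C/M$. ∎

### C.2 What unbiasedness forces on $[-1,1]$

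Let $Q=\sum c_i\delta_{x_i}$ be admissible of degree $2n+1$. We may assume $\mathbb Eq\le\lambda^2$, since $J<\lambda^2$. Write $W=W_Q$ and $H=H_Q$, and put
$$h_j=\frac R{W+jR},\qquad j=2,3.$$
We claim that on the lower boundary of $\Sigma$,
$$\int_{\mathbb R}\Bigl|\mathbb Eh_j-\frac1{j+1}\Bigr|\,M\,d\sigma\le C\lambda^2.\tag{10}$$
The same bound then holds on the upper boundary, by conjugation.

By the Christoffel–Darboux formula,
$$T:=\tfrac12p_n^2|u'|=\sum_{k<n}p_k^2+\tfrac12p_n^2.$$
The vectors $(\sqrt{c_i}\,p_k(x_i))_i$ for $k\le n$ are orthonormal. Hence $c_iT(x_i)\le1$ and $\sum_i(1-c_iT(x_i))=q+\frac12$.

Call an open interval $\Delta$ between consecutive zeros of $p_n$ a *cell*, and put
$$S_\Delta=\int_\Delta\frac R{u+jR}\,T\,dQ=\sum_{x_i\in\Delta}c_iT(x_i)\,h_j(x_i).$$
The second equality holds because the nodes in $\Delta$ are exactly the solutions of $W=u$.

If $\overline\Delta$ contains no pole of $W$, then $W-u$ increases from $-\infty$ to $\infty$ on $\Delta$, so $\Delta$ contains exactly one node. There are at most $2q$ other cells, and they contain at most $3q+2$ nodes in total.

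On $(-1,1)$, the function $h_j$ takes values on a circle of diameter $1/j$ through zero, and takes each value at most $2q+4$ times. So its total variation is $O(q+1)$. Together these facts give
$$\sum_\Delta\sup_{x\in\Delta}|S_\Delta-h_j(x)|\le C(q+1).\tag{11}$$

The statistic $S_\Delta$ is the integral of a fixed function against $Q$. Unbiasedness and Stieltjes inversion therefore give
$$\mathbb ES_\Delta=\int_\Delta\frac R{u+jR}\,\frac{\operatorname{Im}W_\mu}{\pi|W_\mu-u|^2}\,|u'|\,dx.\tag{12}$$

Since $\operatorname{Im}\tilde y(x+i0)=-\pi y(x)$, the zeros of $p_n$ are the points where $\arg\tilde y\in\pi\mathbb Z$. Lemma C.2 gives $d(\arg\tilde y)/d\sigma\asymp M$ on $\{M\ge C_0\}$, after enlarging $C_0$ if necessary. Each cell inside this interval thus has $\int_\Delta M\,d\sigma\asymp1$ and $\sigma$-length $\asymp1/M$. The rest of the line has $\int M\,d\sigma=O(1)$.

On such a cell, both $R$ and $W_\mu$ equal $R_\Delta(1+O(1/M))$ for a constant $R_\Delta\in i\mathbb R_+$. Substituting $v=u(x)$ in (12) gives a Poisson integral:
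$$\mathbb ES_\Delta=\int_{\mathbb R}\frac{R_\Delta}{v+jR_\Delta}\,\frac{|R_\Delta|}{\pi|v-R_\Delta|^2}\,dv+O(1/M)=\frac1{j+1}+O(1/M).$$
These errors sum to $O(\lambda)$. With (11), this proves (10).

### C.3 Concentration outside $[-1,1]$

Let $\eta=p_n^2Q$, which is a probability measure. Split $H=H_{\rm in}+H_{\rm out}$ into the contributions of $\mathcal E^c$ and $\mathcal E$. By Lemma C.1 and Markov's inequality, there is $\varepsilon=e^{-c\lambda^2}$ such that the event $\mathcal G=\{\eta(\mathcal E)\le\varepsilon\}$ has probability at least $1-\varepsilon$.

Both $W$ and $R$ preserve the upper and lower half-planes. So the poles of $h_j$ in $\Sigma$ lie on the midline. There are at most $2q+4$ of them, and their residues in $\sigma$ have modulus
$$\frac2{|R|\,(W'+jR')}\le\frac2{j|x|}\le1.$$

On $\mathcal G$, the poles in $\mathcal E$ have much smaller residues. At such a pole, Lemma C.1 gives $2/(RH)=-j-u/R<0$, whereas $RH_{\rm in}>0$. By Cauchy–Schwarz, $H^2\le H_{\rm out}^2\le\varepsilon|H'|$. Hence $W'\ge2/\varepsilon-n^C$, and the residue is at most $n^C\varepsilon$.

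Fix a real $t$ with $|t|\ge1$ and $M(t)\ge\lambda^3$, and put $\tau=t+i(\pi-1/n)$. Apply the residue theorem in $\Sigma$ to
$$\Bigl(h_j(\sigma)-\frac1{j+1}\Bigr)\frac{e^{-(\sigma-\tau)^2}}{\sigma-\tau}.$$
For real $\sigma$ we have $e^{-(\sigma-t)^2}\le CM(\sigma)/M(t)$. The contributions are as follows.

- The boundary integral is bounded, and its mean is $O(\lambda^2/M(t))$ by (10).
- A pole outside $\mathcal E$ is at distance at least 1 from $\tau$ and contributes $O(\lambda^2/M(t))$.
- On $\mathcal G$, a pole in $\mathcal E$ contributes at most $n^C\varepsilon$.

Consequently,
$$\mathbb E\Bigl[\Bigl(h_j(\tau)-\frac1{j+1}\Bigr)\mathbf 1_{\mathcal G}\Bigr]=O\Bigl(\frac{\lambda^4}{M(t)}\Bigr).\tag{13}$$

Let $z=\tanh(\tau/2)$ and $x=\coth(t/2)$. Then
$$|z-x|\le C(|x|-1)/n,\qquad\operatorname{Im}z\ge n^{-C},\qquad\operatorname{dist}(x,\mathcal E^c)\ge c(|x|-1).$$
So on $\mathcal G$, the values $u(z)$, $R(z)$, $H(z)$ equal $u(x)$, $R(x)$, $H_{\rm in}(x)$ up to factors $1+O(1/n)$. Since $1/h_2=2+u/R+2/(RH)$, Lemma C.1 yields a real random variable $V\in(0,2]$ with
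$$h_2(\tau)=V+O(1/n),\qquad h_3(\tau)=\frac V{1+V}+O(1/n).$$
Combine (13) with the identity
$$\frac9{16}\Bigl(V-\frac13\Bigr)-\Bigl(\frac V{1+V}-\frac14\Bigr)=\frac{9\,(V-1/3)^2}{16(1+V)}.$$
This gives $\mathbb E[(V-\frac13)^2\mathbf 1_{\mathcal G}]\le C\lambda^4/M(t)$. Thus the function
$$b=\frac{W-R}{W+R}=\frac{1-3h_2}{1-h_2}$$
satisfies
$$\mathbb E\min\bigl(1,|b(\tau)|^2\bigr)\le\frac{C\lambda^4}{M(t)}.\tag{14}$$

### C.4 Counting zeros

In the disc coordinate, $b$ is rational of degree at most $2q+4$ and has modulus one on the circle. It is therefore a quotient of finite Blaschke products. So $\log^+(1/|b|)$ is at most the sum of the Green functions of $\Sigma$ with poles at the zeros of $b$.

The integral of such a Green function along a horizontal line is $y_1(2\pi-y_2)\le\pi^2$, where $y_1\le y_2$ are the heights of the line and the pole, in increasing order. Hence
$$\pi^2(2q+4)\ge\int_{\mathbb R}\log^+\frac1{|b(t+i(\pi-1/n))|}\,dt.$$
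Take expectations and apply Jensen's inequality with (14):
$$\pi^2(2\,\mathbb Eq+4)\ge\frac12\int_{\{|t|\ge1,\ M(t)\ge\lambda^3\}}\log\frac{M(t)}{C\lambda^4}\,dt=2\pi^2J-O(\lambda\log\lambda).$$
Thus $\mathbb Eq\ge J-O(\lambda\log\lambda)$, which completes the proof of Proposition 3.1. ∎
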